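# Private Synopses at the Price of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synopsis lets an analyst estimate the answers to a very large set of queries on a sensitive database of $n$ rows. Dwork, Rothblum and Vadhan used boosting to build one for every set of queries of sensitivity $\rho$. Its error is roughly $\rho\sqrt n$: the sensitivity times the square root of the length of the database.

We show that information contained in a random subsample need not be paid for. Suppose that each query can be estimated to within $\lambda$, without privacy, from a random $1/\mathrm{polylog}$ fraction of the rows together with $h$ further bits about the database. Then exponentially many such queries, even adaptively chosen ones, can be answered with differential privacy and error $\lambda+\tilde O(\rho\sqrt h)$. Letting the $h$ bits be the whole database recovers the earlier error bound. When $h=0$, no bound on the sensitivity is needed, and privacy adds nothing to the error of the subsample.

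For queries that average over $m$-tuples of rows, the number of rows required drops from the previous best of $\tilde O(m^{3/2})$ to $\tilde O(m)$, which is optimal. The main tool is a way of measuring the database in which the privacy loss of a row is controlled by the length of that row, however much is learned about the other rows.

## 1 Background and Summary of Results

**Private Synopses.** Let $x\in X^n$ be a database, and suppose that $k$ real-valued queries are to be answered with $(\varepsilon,\delta)$-differential privacy [16, 14] and failure probability $\beta$. We are interested in $k$ far larger than $n$. In this section, $\tilde O$ and "polylog" hide powers of $1/\varepsilon$ and of the logarithms of $n,|X|,k,1/\delta,1/\beta$.

For counting queries, private multiplicative weights [25, 24] achieves the optimal worst-case error [9, 26]. For arbitrary queries of sensitivity $\rho$, the principal result of Dwork, Rothblum and Vadhan [19, Theorem 5.4] gives error $\tilde O(\rho\sqrt n)$. The median mechanism [28], as analyzed in [25, 24] (see also [5]), improves the logarithmic factors and allows adaptive queries.

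Reconstruction attacks [13] show that some query sets require error of order $\rho\sqrt n$. For many others the bound is far too large. It says nothing about a $[0,1]$-valued query with $\rho\ge n^{-1/2}$, or about a query of sensitivity one whose value is below $\sqrt n$.

**Subsampling.** A natural benchmark for a query is the error with which it can be estimated from a random $\gamma$ fraction of the rows. For one query, sample-and-aggregate [27] meets this benchmark with $\gamma=1/\mathrm{polylog}$. For exponentially many queries, the best method we know of is due to Feldman and Steinke [20]. It splits the data into blocks of $m=\gamma n$ rows and runs private multiplicative weights over the universe $X^m$. It needs about $m^{3/2}$ rows, so $\gamma$ is about $n^{-1/3}$.

These methods have a common cost. Each learns a description of the data a few bits at a time, and pays for the square root of the description's length. A subsample has about $\gamma n\log|X|$ bits.

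**Summary of Results.** We show that this cost can be avoided for the part of the description that is a subsample. Our starting point is a *base synopsis*, which need not be private. It consists of a subsample at rate $\gamma$ and an arbitrary string of $h$ *advice* bits. Suppose that it yields a $\lambda$-accurate estimate of each query with probability $3/4$. Put $\Lambda=\ln(kn\ln|X|/\beta)$. Our main result, Theorem 5.1, says that if

$$\gamma\le\gamma^*:=\frac{c\,\varepsilon}{\Lambda\sqrt{\ln(n|X|/\beta\delta)\,\ln(1/\delta)}}\tag{1}$$

for an absolute constant $c>0$, then $k$ adaptive queries of sensitivity $\rho$ can be answered privately with error

$$\lambda+O\!\left(\frac{\rho\,\Lambda\sqrt{h\ln(1/\delta)}}{\varepsilon}\right).$$

With the database itself as advice, this is the known bound for arbitrary low-sensitivity queries, and we claim no gain in that case. With no advice the second term vanishes, the queries may be arbitrary, and $\lambda$ may depend on the query and on the database. The usable sampling rate thus rises from $n^{-1/3}$ to $1/\mathrm{polylog}$.

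**Low-Sensitivity Queries.** For every set of low-sensitivity queries, we obtain a synopsis whose error on each query is the smaller of $\tilde O(\rho\sqrt n)$ and that query's own sampling error (Theorem 6.1). The gain is polynomial for several natural families.

- *Queries of order $m$* average a bounded function over all $m$-tuples of rows. The error was $\tilde O(m/\sqrt n)$ by [19, Theorem 5.4] and $\tilde O(m^{3/4}/\sqrt n)$ by the method of [20]. We obtain $\tilde O(\sqrt{m/n})$, and show that this is optimal.
- For *pattern counts* of constant degree, such as weighted triangle counts, we replace $\rho\sqrt n$ by the Euclidean norm of the actual influences of the rows.
- For *monotone subadditive queries* of sensitivity one, such as the size of a maximum matching, we obtain a polylogarithmic approximation factor with polylogarithmic additive error.

**Charging Rows Separately.** Our mechanism makes a very large number of measurements, and no bound on their number enters its privacy analysis. Each measurement solves a variational problem. The optimality conditions force it to depend on a row only as much as it changes our prediction of that row from the rest of a subsample. A martingale argument bounds the total squared change in such a prediction by about $\log(n|X|)$.

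Our results concern accuracy, and the mechanisms are not efficient (see Remark 6.6). Appendix A discusses other related work and the origins of the tools we use.

## 2 Preliminaries and Definitions

Throughout, $n\ge2$, $X$ is finite with $|X|\ge2$, $\varepsilon\in(0,1]$, and $\delta,\beta\in(0,1/2]$. We write $d$ for Hamming distance, and take the distance to the empty set to be infinite. Two tuples are *adjacent* if they are at distance one. A function has *sensitivity* $\rho$ if its values on adjacent databases differ by at most $\rho$. For a distribution $P$ and a function $f$, we write $Pf$ for the expectation of $f$ under $P$.

An *analyst* asks $k$ queries in turn, each chosen after seeing the earlier answers. Its *view* is the sequence of queries and answers.

**Definition 2.1 (Differential Privacy [16, 14]).** A mechanism is $(\varepsilon,\delta)$-*differentially private* if for every analyst, all adjacent $x,x'$, and every set $E$ of views,
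$$\Pr\nolimits_x[E]\le e^\varepsilon\Pr\nolimits_{x'}[E]+\delta .$$

Our accuracy guarantees hold for every database $x$ and every analyst, including analysts that depend on $x$. For both privacy and accuracy it suffices to treat deterministic analysts. A synopsis for a fixed query set $\mathcal Q$ is obtained by asking all $k=|\mathcal Q|$ queries.

**Subsamples.** Let $Z=(X\cup\{*\})^n$. The distribution $\mathrm{Sub}_\gamma(x)$ on $Z$ keeps each row of $x$ independently with probability $\gamma$, and replaces the other rows by $*$.

**Threshold tests.** A *threshold test* with parameter $\varepsilon_0$ first draws Laplace noise $N_0$ of scale $2/\varepsilon_0$. It then receives adaptively chosen functions $g_1,g_2,\dots$ of sensitivity one. For each, it draws fresh Laplace noise $N_j$ of scale $4/\varepsilon_0$. If $g_j(x)+N_j\ge N_0$, it *fires* and stops.

**Lemma 2.2** ([17]; see [18, Theorem 3.23]). *A threshold test is $(\varepsilon_0,0)$-differentially private. If a sequence of such tests makes at most $m$ comparisons in all, then except with probability $2me^{-\varepsilon_0t/6}$, every comparison has $|N_j-N_0|<t$.*

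The second assertion is a union bound over the events $|N_0|\ge t/3$ and $|N_j|\ge 2t/3$.

**Two inequalities.** Hoeffding's lemma says that $\ln \mathrm E e^{tY}\le t\,\mathrm EY+t^2/8$ when $Y\in[0,1]$. The Donsker–Varadhan inequality says that $Gf\le \mathrm{KL}(G\|P)+\ln Pe^f$ for all distributions $G,P$ and all functions $f$.

## 3 Composition Theorems

We use two composition theorems. The first charges every step equally.

**Theorem 3.1** ([19, Theorem 3.3]). *For every $\delta'>0$, the adaptive composition of $u$ mechanisms, each $(\varepsilon_0,0)$-differentially private, is $(\varepsilon',\delta')$-differentially private with $\varepsilon'=\sqrt{2u\ln(1/\delta')}\,\varepsilon_0+u\varepsilon_0(e^{\varepsilon_0}-1)$.*

The second concerns coin tosses, and charges only for coins that come up 1. Consider two random processes that output bits $b_1,b_2,\dots$ and share a stopping rule that depends only on the bits and bounds their number. Given the earlier bits, $b_t=1$ with probability $w_t$ in the first process and $w_t'$ in the second, where $w_t,w'_t\in(0,1/2]$. Let $\xi_t=\ln(w_t/w_t')$. The *privacy loss* of an output is the logarithm of the ratio of its probabilities under the first and second processes.

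**Theorem 3.2.** *Let $0<\varepsilon_1\le1\le\kappa$. Suppose that along every possible output,*
$$\max_t|\xi_t|\le\frac{\varepsilon_1}{40\kappa}\qquad\text{and}\qquad\sum_t b_t\xi_t^2\le\frac{\varepsilon_1^2}{24\kappa}.$$
*Then under the first process, the privacy loss exceeds $\varepsilon_1$ with probability at most $e^{-\kappa}$.*

We prove this in Appendix B.

## 4 Answering Subsample Queries

This section contains the main step. We define the queries, outline the approach, give the algorithm in Figure 1, and state its guarantee as Theorem 4.1.

**The Setup.** A *subsample query* is any function $\phi:Z\to[0,1]$. Its value on $x$ is
$$\phi^\gamma(x)=\mathrm E_{z\sim \mathrm{Sub}_\gamma(x)}\,\phi(z).$$
The analyst chooses queries from a finite set $\Phi$, whose size will play no role. We want every answer to be within $\alpha\in(0,1]$ of the true value.

**Overview.** By a minimax argument, we may assume that the database and the analyst are drawn from a known prior. Accuracy is then needed only on average over the prior, although privacy must hold for all inputs.

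The mechanism maintains the posterior distribution. If every subsample query is concentrated under the posterior, it answers with the posterior mean. Otherwise it finds a function $f$ on subsamples that witnesses the lack of concentration. It tosses a coin whose bias is exponential in the value of $f$ on the true database, and updates the posterior.

The witness is chosen to be extremal. Claim 4.4 shows that it is then a clipped log-likelihood ratio. So if $f$ distinguishes two adjacent subsamples, the coin changes their posterior odds by a corresponding amount. A little smoothing keeps those odds bounded, which limits how much they can change in total.

This bounds the privacy loss near databases that are typical for the prior. A threshold test stops the mechanism on other databases before the loss becomes too large.

**Notation.** Set
$$L=\ln\frac{48k}\beta,\quad \kappa=\ln\frac4\delta,\quad \Gamma=4n^2|X|,\quad D=\ln\frac{\Gamma}{\beta\delta},$$
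$$\theta=\frac{\alpha^2}{3L},\quad r=\frac{24(L+\kappa)}\varepsilon,\quad T=\left\lceil\frac{8n\ln|X|\;e^{2/\theta}}{\beta}\right\rceil .$$

For $y\in X^n$, the *smoothed subsample* $W_y$ is the following product distribution on $Z$. Coordinate $i$ equals $y_i$ with probability $\gamma+1/\Gamma$, equals each other element of $X$ with probability $1/\Gamma$, and equals $*$ otherwise. We will have $\gamma\le1/4$, so every symbol has probability at least $1/\Gamma$. Three properties follow from the definition.

- **(W1)** $W_y$ is within statistical distance $n|X|/\Gamma=1/(4n)$ of $\mathrm{Sub}_\gamma(y)$.
- **(W2)** $W_y(z')\ge W_y(z)/\Gamma$ whenever $z,z'\in Z$ are adjacent.
- **(W3)** Suppose $y,y'$ differ only in row $i$. Draw a sample from $W_y$, and overwrite its $i$th coordinate by $y_i$ to get $z$, and by $y_i'$ to get $z'$. Then $W_yf-W_{y'}f=\gamma\,\mathrm E[f(z)-f(z')]$ for every $f$.

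Answers will lie in a finite grid or equal $\bot$, so there are finitely many deterministic analysts. Let $\Omega$ be the set of pairs $(y,A)$ of a database and such an analyst. The mechanism keeps a distribution $\Pi$ on $\Omega$. Let $\pi$ be its marginal on databases, let $P=\sum_y\pi(y)W_y$, and define
$$\Psi(f)=\theta\ln \mathrm E_{y\sim\pi}\,e^{W_yf/\theta}-\ln Pe^{f},\qquad f\in[0,1]^Z .$$
This function is smooth on a compact set, so it has a maximizer. We break ties by a fixed rule.

The mechanism also keeps a list $\mathcal F$ of functions, initially empty. For adjacent subsamples and adjacent databases respectively, let
$$C(z,z')=\sum_{f\in\mathcal F}(f(z)-f(z'))^2,\qquad V(y,y')=\sum_{f\in\mathcal F}(W_yf-W_{y'}f)^2 .$$
A database $y$ is *overdrawn* if $V(y,y')>32\gamma^2D$ for some adjacent $y'$. Let $O$ be the current set of overdrawn databases.

> **SubsampleAnswers**$(\Pi)$
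>
> Given: a database $x\in X^n$. Start a threshold test with parameter $\varepsilon/2$.
>
> For $j=1,\dots,k$:
>
> 1. Receive $\phi_j$. Condition $\Pi$ on the event that the analyst asks $\phi_j$ after the answers given so far. If this event has probability zero, leave $\Pi$ unchanged.
> 2. While $\max\Psi>\theta$ and fewer than $T$ coins have been tossed in all:
>    - Let $f$ maximize $\Psi$, and put $w(y)=\frac12\exp((W_yf-1)/\theta)$.
>    - Toss a coin $b$ that equals 1 with probability $w(x)$.
>    - Multiply each $\Pi(y,A)$ by $w(y)$ if $b=1$, and by $1-w(y)$ if $b=0$. Renormalize.
>    - If $b=1$, append $f$ to $\mathcal F$.
> 3. Give the threshold test the function $g_j(y)=r/2-\min\{r,d(y,O)\}$. If it fires, answer this and all later queries with $\bot$.
> 4. Otherwise answer $P\phi_j$, rounded to the nearest multiple of $\alpha/2$.

Figure 1: **The mechanism for a known prior**

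**Theorem 4.1 (Subsample Queries).** *Suppose that*
$$\gamma\le\frac{\varepsilon\alpha^2}{300\,L\sqrt{D\kappa}} .$$
*Then there is an $(\varepsilon,\delta)$-differentially private mechanism such that, for every database $x$ and every analyst, with probability at least $1-\beta$ the answer to each $\phi_j$ is within $\alpha$ of $\phi_j^\gamma(x)$.*

*Proof of Theorem 4.1.* If $\alpha<1/n$, the subsample is empty except with probability $\gamma n\le\alpha^2n<\alpha$, so we may answer $\phi_j(*,\dots,*)$. Assume therefore that $\alpha\ge1/n$. Since $D\ge\kappa\ge1$ and $L\ge1$, the hypothesis gives
$$\frac\gamma\theta\le\frac{\varepsilon}{100\sqrt{D\kappa}}\le\frac\varepsilon{100\kappa},\qquad \gamma r\le1.\tag{2}$$
We establish accuracy under a prior, then privacy, and finally remove the prior.

**Accuracy.** Draw $(x,A)$ from the initial distribution $\Pi$. First consider the *untested run*, in which Step 3 is omitted. By Bayes' rule, the current $\Pi$ is always the conditional law of $(x,A)$ given the queries and coins so far. The run has a bounded number of steps.

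**Claim 4.2.** *The untested run tosses $T$ coins with probability at most $\beta/8$.*

*Proof.* Consider one coin, and let $\bar w=\mathrm E_\pi w$. By Jensen's inequality, $\ln Pe^f\ge Pf=\mathrm E_\pi W_yf$. Hence $\Psi(f)>\theta$ implies $\ln\bar w-\mathrm E_\pi\ln w>1$.

We have $w\ge w_0:=e^{-1/\theta}/2$ everywhere. Taylor's theorem therefore gives $\ln\bar w-\mathrm E_\pi\ln w\le \mathrm{Var}_\pi(w)/(2w_0^2)$, so $\mathrm{Var}_\pi(w)>2w_0^2$.

The expected drop in the entropy of $\pi$ is the mutual information between the coin and the database. By Pinsker's inequality this is at least $2\mathrm{Var}_\pi(w)>e^{-2/\theta}$. Step 1 does not increase the entropy in expectation, and the entropy starts at most $n\ln|X|$. So the expected number of coins is at most $n\ln|X|\,e^{2/\theta}$. Markov's inequality finishes the proof. □

**Claim 4.3.** *If $\max\Psi\le\theta$, then every $\phi:Z\to[0,1]$ satisfies*
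$$\Pr_{y\sim\pi}\big[|W_y\phi-P\phi|>\alpha/2\big]\le\beta/(8k).$$

*Proof.* The inequality $\Psi(\alpha\phi)\le\theta$ and Hoeffding's lemma give
$$\mathrm E_\pi \exp\big(\alpha(W_y\phi-P\phi)/\theta\big)\le\exp\big(1+\alpha^2/(8\theta)\big).$$
So $W_y\phi-P\phi>\alpha/2$ has probability at most $\exp(1-3\alpha^2/(8\theta))\le e^{1-L}$. The same holds for $1-\phi$, and $2e^{1-L}\le\beta/(8k)$. □

The next three claims show that the threshold test is unlikely to fire. For a coin with functions $f$ and $w$, define
$$p(z)=\frac{\sum_y\pi(y)\,w(y)\,W_y(z)}{P(z)}\in(0,1/2].$$
This is the probability that the coin is 1, given that a fresh smoothed subsample equals $z$.

**Claim 4.4.** *For all $z,z'\in Z$, $\ |f(z)-f(z')|\le|\ln p(z)-\ln p(z')|$.*

*Proof.* Differentiating at the maximizer $f$ gives
$$\frac{\partial\Psi}{\partial f(z)}=P(z)\left(\frac{p(z)}{\bar w}-\frac{e^{f(z)}}{Pe^f}\right).$$
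This has the sign of $g(z)-f(z)$, where $g(z)=\ln p(z)+\ln(Pe^f/\bar w)$.

Since $f$ is a maximizer over $[0,1]^Z$, we have $g(z)=f(z)$ if $0<f(z)<1$, $g(z)\le0$ if $f(z)=0$, and $g(z)\ge1$ if $f(z)=1$. Thus $f(z)$ is the point of $[0,1]$ nearest to $g(z)$. Projection onto an interval does not increase distances. □

**Claim 4.5.** *The following sum over ordered adjacent pairs in $Z$ is a supermartingale along the untested run:*
$$S=\sum_{(z,z')}\sqrt{P(z)P(z')}\;e^{C(z,z')/9}.$$
*Its initial value is at most $n|X|$.*

*Proof.* Each $z$ has $n|X|$ neighbors, so the initial bound follows from $\sqrt{ab}\le(a+b)/2$.

Fix an adjacent pair. Step 1 leaves $C$ unchanged and preserves $P(z)$ and $P(z')$ in expectation. By Cauchy–Schwarz, it does not increase the pair's term in expectation.

Now consider a coin. Write $p=p(z)$, $p'=p(z')$ and $t=|f(z)-f(z')|\le1$. With probability $\bar w$, the coin replaces $P(z)$ by $P(z)p/\bar w$ and adds $t^2$ to $C(z,z')$. Otherwise it replaces $P(z)$ by $P(z)(1-p)/(1-\bar w)$. The same formulas hold for $z'$. So in expectation the term is multiplied by
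$$\sqrt{pp'}\,e^{t^2/9}+\sqrt{(1-p)(1-p')}.\tag{3}$$
For $t\le1$ we have $e^{t^2/9}\le1+t^2/8\le\cosh(t/2)$. By Claim 4.4,
$$\sqrt{pp'}\,e^{t^2/9}\le\sqrt{pp'}\,\cosh\!\Big(\tfrac12\ln\frac p{p'}\Big)=\frac{p+p'}2 .$$
The second summand in (3) is at most $1-(p+p')/2$. Hence (3) is at most 1. □

**Claim 4.6.** *With probability at least $1-\beta/8$, no database within distance $r$ of $x$ is ever overdrawn in the untested run.*

*Proof.* Since $V$ only grows, it suffices to look at the end of the run. Let $U(z)$ be the largest value of $C(z,z')$ over $z'$ adjacent to $z$. By (W2), $P(z')\ge P(z)/\Gamma$ for adjacent pairs, so $Pe^{U/9}\le\sqrt\Gamma\,S$.

The function $U$ is determined by the queries and coins, and the conditional expectation of $W_x$ given these is $P$. Claim 4.5 therefore gives
$$\mathrm E\big[W_xe^{U/9}\big]=\mathrm E\big[Pe^{U/9}\big]\le\sqrt\Gamma\,n|X|\le\Gamma^{3/2}/8 .$$
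So with probability at least $1-\beta/8$ we have $W_xe^{U/9}\le\Gamma^{3/2}/\beta$. Assume that this holds.

Let $d(x,y)\le r$, and let $y'$ differ from $y$ only in row $i$. Take $(z,z')$ as in (W3), and let $G$ be the law of $z$. By (W3) and Jensen's inequality,
$$V(y,y')\le\gamma^2\,\mathrm E\,C(z,z')\le\gamma^2\,GU .$$

Both $G$ and $W_x$ are product distributions. Coordinate $i$ contributes at most $\ln\Gamma$ to $\mathrm{KL}(G\|W_x)$. Any other coordinate contributes zero if $x$ and $y$ agree there, and otherwise contributes
$$\Big(\gamma+\frac1\Gamma\Big)\ln(1+\gamma\Gamma)-\frac1\Gamma\ln(1+\gamma\Gamma)\le\gamma\ln\Gamma .$$
By (2), $\mathrm{KL}(G\|W_x)\le(1+\gamma r)\ln\Gamma\le2\ln\Gamma$. The Donsker–Varadhan inequality now gives
$$GU\le9\big(2\ln\Gamma+\ln(\Gamma^{3/2}/\beta)\big)\le32D .$$
Thus $V(y,y')\le32\gamma^2D$, and $y$ is not overdrawn. □

Call the noise of the threshold test *small* if $|N_j-N_0|<r/2$ for all $j\le k$. By Lemma 2.2, it fails to be small with probability at most $2ke^{-\varepsilon r/24}=\beta\delta/96$.

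On the event of Claim 4.6, $g_j(x)=-r/2$ in every round. If the noise is also small, the test never fires, and the real run equals the untested run.

By Claims 4.2 and 4.3, except with probability $\beta/4$, every round of the untested run has $|W_x\phi_j-P\phi_j|\le\alpha/2$. Smoothing adds at most $\alpha/4$ to the error by (W1), and rounding adds at most $\alpha/4$. The total failure probability under the prior is at most $\beta/4+\beta/8+\beta/96\le\beta/2$.

**Privacy.** Fix any initial $\Pi$, any deterministic analyst, and any adjacent $x,x'$. They need not lie in the support of $\Pi$. In the untested run, the coins determine everything else: the queries, the functions $f$, $w$ and $g_j$, and the answers.

Define a *truncated experiment* with two stages.

1. Perform the untested run, but stop as soon as $V(x,x')>32\gamma^2D$.
2. Run the threshold test on the functions $g_j$ of the completed rounds. Give the analyst the answers of the completed rounds that precede any firing, and $\bot$ in all remaining rounds.

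We apply Theorem 3.2 to the first stage, run on $x$ and on $x'$. Each coin has $\xi=(W_xf-W_{x'}f)/\theta$, and $|W_xf-W_{x'}f|\le\gamma$ by (W3). So $V(x,x')$ never exceeds $32\gamma^2D+\gamma^2\le33\gamma^2D$. By (2),
$$|\xi_t|\le\frac{\varepsilon}{100\kappa},\qquad \sum_tb_t\xi_t^2=\frac{V(x,x')}{\theta^2}\le\frac{33\,\varepsilon^2}{10^4\kappa}.$$
The hypotheses of Theorem 3.2 thus hold with $\varepsilon_1=\varepsilon/2$. For each fixed string of coins, the second stage is $(\varepsilon/2,0)$-differentially private. Hence every set $E$ of views in the truncated experiment satisfies
$$\Pr\nolimits_x[E]\le e^\varepsilon\Pr\nolimits_{x'}[E]+\delta/4 .$$

Now run the real mechanism and the truncated experiment with the same randomness, on either $x$ or $x'$. The views can differ only if truncation occurs in some round $j$ and the real test has not fired by the end of that round. But at Step 3 of that round both $x$ and $x'$ are overdrawn, so $g_j(x)=g_j(x')=r/2$, and the test fires if the noise is small.

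So on each input the two views are within statistical distance $\delta/96$. The real mechanism therefore satisfies the privacy inequality with additive term $\delta/4+(1+e^\varepsilon)\delta/96\le\delta$.

**Removing the prior.** For each prior, record the failure probabilities of its mechanism on the pairs in $\Omega$ as a vector in $[0,1]^\Omega$. Let $K$ be the convex hull of these vectors.

Suppose that $K$ misses the convex set $\{v: v_\omega<\beta\text{ for all }\omega\}$. A separating hyperplane then gives a probability vector $\Pi$ with $\langle\Pi,v\rangle\ge\beta$ for all $v\in K$. This is impossible, because the mechanism for $\Pi$ has average failure probability at most $\beta/2$.

So some finite mixture of the mechanisms fails with probability less than $\beta$ on every pair. The mixing weights do not depend on the input, so the mixture is $(\varepsilon,\delta)$-differentially private. □

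## 5 Boosting with Advice

Some low-sensitivity queries cannot be estimated from a subsample at all. We now allow the subsample to be supplemented by advice, and show that the error grows only with the length of the advice.

**The Setup.** Let $\mathcal Q$ be a finite family of functions $q:X^n\to\mathbb R$.

**Definition (Base Synopsis).** A $(\gamma,h,\lambda)$-*base synopsis* for $\mathcal Q$ consists of an advice function $\mathrm{adv}:X^n\times Z\to\{0,1\}^h$ and a reconstruction function $R(q,z,s)\in\mathbb R$ such that, for all $x$ and $q$,
$$\Pr_{z\sim \mathrm{Sub}_\gamma(x)}\Big[\,\big|R(q,z,\mathrm{adv}(x,z))-q(x)\big|\le\lambda_q(x)\Big]\ge\frac34 .$$

No privacy is required of a base synopsis, and the advice may depend on $x$ in any way. We assume $h\le\lceil n\log_2|X|\rceil$, since that many bits describe $x$ exactly.

**Overview.** The mechanism never computes the advice. For every possible subsample $z$, it keeps a distribution $H_z$ over advice strings. Drawing $z\sim\mathrm{Sub}_\gamma(x)$ and then $s\sim H_z$ gives a random estimate $R(q,z,s)$. Each value of its distribution function is a subsample query, so Theorem 4.1 lets us find an approximate median.

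If this median is too low or too high, we re-weight every $H_z$ in the appropriate direction. The true advice then gains weight on average over $z$, and this can happen only $O(h)$ times.

**Notation.** A number $a$ is *low* for $y$ if $a<q(y)-\lambda_q(y)$, and *high* for $y$ if $a>q(y)+\lambda_q(y)$. Put
$$u=23h+1,\qquad\varepsilon_0=\frac{\varepsilon}{4\sqrt{2u\ln(4/\delta)}},\qquad J=\lceil n\log_2(|X|+1)\rceil+h .$$
Let $\Delta=(12/\varepsilon_0)\ln(8(k+u)/\beta)$ if $h\ge1$, and $\Delta=0$ if $h=0$. For the current $q$ and $a$, define
$$g^{\rm low}(x)=\min\big\{\Delta,\ d(x,\{y:a\text{ is not low for }y\})\big\}-\Delta/2,$$
and define $g^{\rm high}$ in the same way. Both functions have sensitivity one.

Let $\mathcal M$ be the mechanism of Theorem 4.1 for $(k+u)J$ queries, with accuracy $1/8$, failure probability $\beta/2$, and privacy $(\varepsilon/2,\delta/4)$. Its set $\Phi$ is the finite set of queries that Figure 2 can generate.

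> **Boosting with Advice**
>
> Given: a database $x\in X^n$. Let every $H_z$ be uniform on $\{0,1\}^h$. Start $\mathcal M$, and start a threshold test with parameter $\varepsilon_0$.
>
> On each query $q$:
>
> 1. Let $v_1<\dots<v_M$ be the values taken by $R(q,\cdot,\cdot)$. Set $i_0=0$ and $i_1=M$. While $i_1-i_0>1$, let $i=\lfloor(i_0+i_1)/2\rfloor$ and ask $\mathcal M$ the query $\phi(z)=\Pr_{s\sim H_z}[R(q,z,s)\le v_i]$. Set $i_1=i$ if the answer is at least $1/2$, and $i_0=i$ otherwise. At the end, let $a=v_{i_1}$.
> 2. If $h\ge1$, give the test $g^{\rm low}$ and then, unless it has fired, $g^{\rm high}$. If $h=0$ or the test does not fire, answer $a$ and go to the next query.
> 3. If the test fired on $g^{\rm low}$, multiply $H_z(s)$ by $e^{1/2}$ for all $(z,s)$ with $R(q,z,s)>a$. If it fired on $g^{\rm high}$, do so for all $(z,s)$ with $R(q,z,s)<a$. Renormalize each $H_z$.
> 4. If $u$ tests have now fired, answer this and all later queries with $\bot$. Otherwise start a new test and return to Step 1.

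Figure 2: **Boosting with Advice**

**Theorem 5.1 (Main Theorem).** *Suppose that $\mathcal Q$ has a $(\gamma,h,\lambda)$-base synopsis with $\gamma\le\gamma^*$, where $\gamma^*$ is given by (1). Then the algorithm of Figure 2 has the following properties.*

1. *For every $x$ and every analyst asking $k$ queries, with probability at least $1-\beta$, each query $q$ receives an answer $a$ with*
$$|a-q(x)|\le\max_{y:\,d(x,y)\le\Delta}\big(\lambda_q(y)+|q(y)-q(x)|\big),\qquad \Delta=O\!\left(\frac{\Lambda\sqrt{h\ln(1/\delta)}}{\varepsilon}\right).$$
*In particular, the error is at most $\lambda_q+\rho\Delta$ if $q$ has sensitivity $\rho$ and $\lambda_q$ is constant. It is at most $\lambda_q(x)$ if $h=0$.*

2. *The algorithm is $(\varepsilon,\delta)$-differentially private.*

*Proof of Theorem 5.1.* Step 1 is executed at most $k+u$ times. Each execution asks at most $J$ queries, because $M\le|Z|2^h$. Both $u$ and $J$ are $O(n\ln|X|)$. So the parameters of $\mathcal M$ satisfy $L=O(\Lambda)$, $\kappa=O(\ln(1/\delta))$ and $D=O(\ln(n|X|/\beta\delta))$. Theorem 4.1 therefore applies when the constant in (1) is small enough. The stated bound on $\Delta$ follows in the same way.

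**Accuracy.** From the point of view of $\mathcal M$, the rest of the algorithm is an analyst that depends on $x$. So with probability at least $1-\beta/2$, all answers of $\mathcal M$ are $1/8$-accurate. If $h\ge1$, Lemma 2.2 shows that with probability at least $1-\beta/2$, the noise in each of the at most $2(k+u)$ comparisons is less than $\Delta/2$ in absolute value. Assume both events.

For $z\sim\mathrm{Sub}_\gamma(x)$ and $s\sim H_z$, the binary search ensures that
$$\Pr[R(q,z,s)>a]\le5/8\qquad\text{and}\qquad\Pr[R(q,z,s)<a]\le5/8.\tag{4}$$
On the other hand, if $a$ is low for $x$, then the definition of a base synopsis gives
$$\Pr[R(q,z,\mathrm{adv}(x,z))>a]\ge3/4,\tag{5}$$
and symmetrically if $a$ is high for $x$.

When $h=0$ there is only one advice string, so (5) contradicts (4). Hence $a$ is neither low nor high for $x$, as required. Now let $h\ge1$.

**Claim 5.2.** *At most $23h$ tests fire.*

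*Proof.* Consider the potential
$$\mathrm E_{z\sim\mathrm{Sub}_\gamma(x)}\ln\frac1{H_z(\mathrm{adv}(x,z))}.$$
It starts at $h\ln2$ and is never negative.

If a test fires on $g^{\rm low}$, then $g^{\rm low}(x)>-\Delta/2$, which means that $a$ is low for $x$. By (5), the multiplication in Step 3 lowers the potential by at least $3/8$. By (4) and Hoeffding's lemma, the renormalization raises it by at most $5/16+1/32$. The net drop is at least $1/32$.

Firing on $g^{\rm high}$ is symmetric. So there are at most $32h\ln2\le23h$ firings. □

The algorithm therefore never answers $\bot$. When it answers $a$, we have $g^{\rm low}(x)<\Delta/2$ and $g^{\rm high}(x)<\Delta/2$. So there are $y_1,y_2$ within distance $\Delta$ of $x$ with
$$q(y_1)-\lambda_q(y_1)\le a\le q(y_2)+\lambda_q(y_2).$$
This gives the claimed error bound.

**Privacy.** The database is read only by $\mathcal M$ and by at most $u$ successive threshold tests. By Theorem 3.1, the tests together are $(\varepsilon/2,\delta/4)$-differentially private, since
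$$\sqrt{2u\ln(4/\delta)}\,\varepsilon_0+2u\varepsilon_0^2\le\varepsilon/2 .$$

Change the input from $x$ to an adjacent $x'$ in two steps, first in $\mathcal M$ and then in the tests. In each step the other component has a fixed input, and can be regarded as part of the analyst. The whole algorithm is therefore $(\varepsilon,\ \delta/4+e^{\varepsilon/2}\delta/4)$-differentially private, and the second parameter is at most $\delta$. □

## 6 Applications

We now choose base synopses for several finite families of queries. Each theorem below asserts the existence of an $(\varepsilon,\delta)$-differentially private mechanism for $k$ adaptive queries. On every database, its error bound holds for all the answers together with probability at least $1-\beta$.

### 6.1 Arbitrary Low-Sensitivity Queries

For each query $q$, fix any estimator $\hat q:Z\to\mathbb R$. Its *sampling error* $\sigma_q(x)$ is the least $\sigma$ such that $|\hat q(z)-q(x)|\le\sigma$ with probability at least $3/4$ over $z\sim\mathrm{Sub}_\gamma(x)$.

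**Theorem 6.1.** *Let the queries have sensitivity $\rho$, and let $\gamma$ be the value of $\gamma^*$ for the parameters $(\varepsilon/2,\delta/2,\beta/2)$. Then the error on each query $q$ is at most*
$$\min\left\{\sigma_q(x),\ O\!\left(\frac{\rho\,\Lambda\sqrt{n\ln|X|\ln(1/\delta)}}{\varepsilon}\right)\right\}.$$

*Proof.* Run two copies of Figure 2 with parameters $(\varepsilon/2,\delta/3,\beta/2)$, taking the constant in (1) small enough to allow this. The first copy uses the database as advice, with $\lambda=0$. It gives an interval of length $2\rho\Delta$ that contains $q(x)$. The second uses $h=0$, $R(q,z)=\hat q(z)$ and $\lambda_q=\sigma_q$.

Answer with the point of the interval nearest to the second copy's answer. Its error is at most $\min\{\sigma_q(x),2\rho\Delta\}$. Privacy follows by changing the input of one copy at a time, since $(1+e^{1/2})\delta/3\le\delta$. □

### 6.2 Queries of Order $m$

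A query has *order* $m$ if it is the average of $\psi(x_{i_1},\dots,x_{i_m})$ over all $m$-tuples of distinct indices, for some $\psi:X^m\to[0,1]$. These are the bounded U-statistics. They have sensitivity $m/n$, and the case $m=1$ gives the counting queries.

**Theorem 6.2.** *Queries of order $m$ can be answered with error*
$$O\left(\left(\frac mn\cdot\frac{\ln(k/\beta)\sqrt{\ln(n|X|/\beta\delta)\,\ln(1/\delta)}}{\varepsilon}\right)^{1/2}\right).$$

*Proof.* Take $\gamma=m/n$, and choose $\alpha$ so that the hypothesis of Theorem 4.1 holds with equality. We may assume $\alpha\le1$, since otherwise the bound is trivial.

Let $\phi(z)$ be the average of $\psi$ over $m$-tuples of distinct surviving rows, or zero if fewer than $m$ rows survive. By symmetry, $\phi^\gamma(x)=p\,q(x)$, where $p=\Pr[\mathrm{Bin}(n,m/n)\ge m]$. A binomial distribution with integer mean has that mean as its median, so $p\ge1/2$. Apply Theorem 4.1 and divide the answers by $p$. □

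The factor $m$ in the number of rows cannot be reduced.

**Proposition 6.3.** *Let $n\ge2m$. Suppose every set of $k$ queries of order $m$, on $n$ rows from a universe of size $|X|+1$, can be answered with error $\alpha$. Then every set of $k$ counting queries on $\lfloor n/2m\rfloor$ rows from $X$ can be answered with error $6\alpha$, with the same privacy parameters and failure probability.*

*Proof.* Pad the $n'=\lfloor n/2m\rfloor$ real rows with copies of a dummy element. Given a counting query defined by $\varphi:X\to[0,1]$, let $\psi$ equal $\varphi(v)$ on tuples whose only real entry is $v$, and zero on all other tuples.

The resulting query is the counting query multiplied by the known number $\Pr[N=1]$, where $N$ counts the real rows in a random $m$-tuple. Let $t=\mathrm EN=mn'/n\in[1/4,1/2]$. Then
$$\Pr[N=1]\ge \mathrm EN-\mathrm E[N(N-1)]\ge t-t^2\ge3/16 .$$
Dividing the answers by $\Pr[N=1]$ proves the proposition. □

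Lyu and Talwar [26, Theorem 8], strengthening [9], prove that counting queries require $\Omega\big(\sqrt{\ln|X|\ln(1/\delta)}\,\ln k/(\varepsilon\alpha^2)\big)$ rows. Wherever their bound applies, and provided that $n/(\beta\delta)\le|X|^{O(1)}$ and $1/\beta\le k^{O(1)}$, Theorem 6.2 is therefore optimal up to a constant factor.

### 6.3 Pattern Counts and Subadditive Queries

Write $x_S$ for the rows of $x$ indexed by $S$. A *pattern count of degree $t$* has the form $q(x)=\sum_{|S|\le t}\psi_S(x_S)$ with all $\psi_S\ge0$. The *influence* of row $i$ is $\rho_i(x)=\sum_{S\ni i}\psi_S(x_S)$, the amount lost when that row is deleted.

**Theorem 6.4.** *Pattern counts of degree $t$ can be answered with error*
$$2(\gamma^*)^{-t/2}\Big(\sum_i\rho_i(x)^2\Big)^{1/2}.$$

*Proof.* Let $\gamma=\gamma^*$. Estimate $q(x)$ by summing $\gamma^{-|S|}\psi_S(x_S)$ over the sets $S$ whose rows all survive. This estimate is unbiased, and its variance is
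$$\sum_{S,S'}\psi_S(x_S)\,\psi_{S'}(x_{S'})\,\big(\gamma^{-|S\cap S'|}-1\big)\le\gamma^{-t}\sum_i\rho_i(x)^2 .$$
Apply Chebyshev's inequality and Theorem 5.1 with $h=0$. □

Finally, let $q\ge0$ be defined on all sub-databases. Call it *monotone subadditive* if $q(x_{S\cup S'})\le q(x_S)+q(x_{S'})$, and adding a row increases $q$ by an amount in $[0,1]$. Such a query has sensitivity one. Examples include the maximum matching size of a set of edges, the rank of a set of vectors, and the length of a longest increasing subsequence.

**Theorem 6.5.** *Let $\gamma=1/\lceil1/\gamma^*\rceil$. Monotone subadditive queries can be given answers $a$ that satisfy $a\le q(x)\le(2a+4)/\gamma$.*

*Proof.* Let $S$ be the set of surviving rows. If each row is assigned at random to one of $1/\gamma$ parts, then each part is distributed as $S$. Subadditivity therefore gives $\mathrm E\,q(x_S)\ge\gamma q(x)$.

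Put $t=(\gamma q(x)-4)/2$ and $A=\{S:q(x_S)<t\}$, and suppose that $\Pr[A]>1/4$. Let $e(S)$ be the minimum, over $S_1,S_2\in A$, of the number of coordinates at which $S$ differs from both $S_1$ and $S_2$. Talagrand's two-point inequality for product measures [30, Theorem 3.1.1] states that $\mathrm E\,2^{e(S)}\le\Pr[A]^{-2}$. Hence $\mathrm E\,e(S)<4$.

For the minimizing pair, $|S\setminus(S_1\cup S_2)|\le e(S)$, so $q(x_S)<2t+e(S)$. This gives $\mathrm E\,q(x_S)<2t+4=\gamma q(x)$, a contradiction.

So $q(x_S)\in[t,q(x)]$ with probability at least $3/4$. Apply Theorem 5.1 with $h=0$, taking the midpoint of this interval as the query and half its length as $\lambda$. The answer then lies in the interval. □

**Remark 6.6 (Computation).** Suppose that $\mathcal Q$ is given in advance and that the error bounds do not depend on $x$. At the cost of doubling the error, the answers can be replaced by a database in $X^n$ that fits them. Privacy and accuracy are linear constraints, with slack variables, on the resulting $|X|^n\times|X|^n$ transition matrix. Such a mechanism can therefore be found by a linear program with $|X|^{O(n)}$ variables and constraints. The construction of [19] for arbitrary queries also enumerates $X^n$.

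## A Additional Related Work

The closest work is that of Feldman and Steinke [20]. From it we take the goal of answering within the central quantiles of an estimator, and the use of binary search to reach that goal. Their mechanism protects entire blocks of rows, which they need for generalization under adaptivity. Ours protects single rows, so it improves the privacy result but not their generalization theorem. The outer loop of Figure 2 follows the median mechanism and private multiplicative weights [28, 25, 24]. The change is that we keep a separate set of weights for each subsample.

For linear queries, error bounds that adapt to the value or variance of a query appear in [23, 6]. Fitzsimons [22] and Zou [32] recently obtained the square-root rate for counting queries under pure differential privacy. Zou also uses a sparse random perturbation to control a logarithmic derivative. There it is applied to the input histogram, whereas our smoothing is applied to the subsample. Private evaluation of a single statistic, possibly vector-valued, is studied in [29, 7, 1], and a single U-statistic is treated in [10].

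Several ingredients of Section 4 have precedents. Refining a distribution by random tilts until it is concentrated is the method of [4, 11]. The functional $\Psi$ is a bounded version of the dual form of a strong data-processing inequality [2], and its optimality condition resembles the information bottleneck equations [31]. Paying only for positive outcomes, as in Theorem 3.2, is the idea behind the sparse vector and target-charging techniques [17, 12], and our proof uses exponential moments as in [8]. Separate privacy accounts for individuals appear in [21]. Testing the distance to a set of databases comes from propose-test-release [15] and inverse sensitivity [3].

To our knowledge, the new step is the argument of Claims 4.4–4.6, which shows that extremal tilts keep the accounts of all rows small at once.

## B Composition, Continued

*Proof of Theorem 3.2.* Let $\eta=2\kappa/\varepsilon_1\ge1$. Consider one step, drop the index $t$, and put $s=\eta\xi$, so that $|s|\le1/20$. We first show that
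$$w\,e^{s-6s^2}+(1-w)\left(\frac{1-w}{1-w'}\right)^{\eta}\le1.\tag{6}$$
We use the inequalities $e^a\le1+a+a^2$ for $|a|\le1$, and $-\ln(1-a)\le a+a^2$ for $|a|\le1/2$.

Since $|s-6s^2|\le1.3|s|$, the first term of (6) is at most $w(1+s-4s^2)$.

For the second term, let $v=e^{-\xi}-1$ and $a=wv/(1-w)$, so that $(1-w')/(1-w)=1-a$. We have $v\le-\xi+\xi^2$. Since $w\le1/2$, we also have $|a|\le|v|\le1.1|\xi|$, and hence $|a|\le\eta|a|\le0.055$. Therefore
$$(1-a)^{-\eta}\le e^{\eta a+\eta a^2}\le1+\eta a+\eta a^2+\eta^2a^2(1+a)^2\le1+\eta a+2.2\,\eta^2a^2 .$$
Moreover,
$$(1-w)\,\eta a=w\eta v\le w(-s+s^2),\qquad(1-w)\,\eta^2a^2\le w\eta^2v^2\le1.21\,ws^2 .$$
So the second term of (6) is at most $1-w+w(-s+4s^2)$. Adding the two bounds proves (6).

Let $\ell_t$ be the privacy loss of the first $t$ bits. By (6),
$$\exp\Big(\eta\ell_t-6\eta^2\sum_{i\le t}b_i\xi_i^2\Big)$$
is a supermartingale under the first process, with initial value 1. By hypothesis, $6\eta^2\sum_ib_i\xi_i^2\le\kappa$ along every output. The final loss $\ell$ thus satisfies $\mathrm E\,e^{\eta\ell}\le e^\kappa$, and Markov's inequality gives
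$$\Pr[\ell>\varepsilon_1]\le e^{\kappa-\eta\varepsilon_1}=e^{-\kappa}.\qquad\square$$
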